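# Long Adaptive Filters with Passive Error Nonlinearities: Steady-State Analysis and Optimum Design with Memory

Claude

*Autonomous unpublished manuscript*

The error nonlinearity usually recommended for an adaptive filter is the score of a single error sample. This paper finds the optimum among nonlinearities that act on a window of errors, for tapped delay lines whose length tends to infinity. Neither independent regressors nor a Gaussian a priori error is assumed. We first obtain the limiting time averages of the errors for stationary inputs with summable cumulants, symmetric i.i.d. noise obeying a Poincaré inequality, and odd Lipschitz nonlinearities that are strictly passive. For a positive input spectrum and smooth log-concave noise, we then find the least error, measured with delayed weights, that is compatible with a prescribed adaptation gain at each frequency. It is approached by the score of the entire error process. For colored input and a scalar step size, no undelayed memoryless nonlinearity in the class is optimum. Even in Gaussian noise, LMS can miss the optimum by an arbitrarily large factor.

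**Keywords and phrases:** adaptive filter, error nonlinearity, energy conservation, tapped delay line, colored input, Fisher information.

## 1. INTRODUCTION

Many variants of the least-mean-squares (LMS) algorithm replace the error $e(i)$ in the update by a function $f[e(i)]$. Al-Naffouri and Sayed [1] studied this family by energy conservation. Their Theorem 2 gives the steady-state mean-square error (MSE) $S=E[e_a^2]$ as a root of

$$2E\big[e_af[e_a+v]\big]=\mu\operatorname{Tr}(\mathbf R)\,E\big[f^2[e_a+v]\big],\qquad e_a\sim N(0,S).\tag{1}$$

Here $v$ is the noise, $\mu$ the step size, and $\mathbf R$ the input covariance. Their Theorem 3 concludes that, for any input color, the best nonlinearity is

$$f[e]=-p_e'[e]/p_e[e],\tag{2}$$

where $p_e$ is the density of the error. Both theorems assume that the a priori error $e_a$ is Gaussian and that $f^2[e]$ is asymptotically uncorrelated with the regressor energy. We replace Theorem 3 of [1] by an optimality theorem that needs neither assumption and allows nonlinearities with memory. Related work falls into two groups.

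**I. Performance analysis**

*Gaussian errors:* the approach of [1] was extended to transients in [2] and to the correntropy criterion in [3]. Gaussianity remains a hypothesis there.

*Long linear filters:* transfer-function, wave, and statistical-mechanical models [4, 5, 6] describe delay lines with linear updates. The short-range feedback term in our analysis has its linear precursor in [4, 5].

*Limit theorems:* rigorous high-dimensional limits are known for independent regressors [7]. For dependent data, Gaussian limits are known as the step size vanishes in fixed dimension (e.g., [8]).

**II. Optimum designs**

The score of the noise is optimum for slow adaptation [9, 10]. Rules that also account for the current estimation error appear in on-line learning from independent examples [11], and in (2). All of these act on one error sample at a time.

### 1.1. Approach and contributions

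We let the length $M$ grow with a step size of order $1/M$, so that the misadjustment does not vanish.

(1) Section 2 defines the filters and the assumptions, and derives an energy inequality.

(2) Section 3 uses this inequality to bound the weight error over horizons polynomial in $M$.

(3) Section 4 characterizes the steady state. Equation (1) follows for white input. For colored input, $e_a$ need not be Gaussian.

(4) Section 5 contains the main result, Theorem 3. For smooth log-concave noise and a positive input spectrum, it gives the least error spectrum at a prescribed gain and constructs filters that approach it.

Several tools are borrowed. The feedback view of energy conservation is from [12], and our passivity condition is an incremental quadratic constraint in the sense of [13]. The tree expansions follow work on first-order methods [14, 15], and the counting follows the moment method for Toeplitz matrices [16]. The passage from polynomials to resolvents uses Nelson's analytic vectors [17].

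### 1.2. Notation

Data are real, and only the regressors $\mathbf u_i$ and test vectors $\mathbf a$ are rows. We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. If $q(\omega)$ is a frequency response, $q\zeta$ is the filtered version of $\zeta$. The product $\langle\xi,\zeta\rangle$ means $\sum_i\xi(i)\zeta(i)$ for sequences and $E[\xi(0)\zeta(0)]$ for jointly stationary processes. The prefix $\Delta$ denotes a difference. Constants $C$ may change from line to line, but do not depend on $M$, the horizon $N$, or the leak $\gamma$ introduced below.

## 2. ERROR NONLINEARITIES WITH MEMORY

The data satisfy

$$d(i)=\mathbf u_i\mathbf w^o+v(i),\qquad \mathbf u_i=[x(i),\dots,x(i-M+1)].$$

A filter is specified by three objects that do not depend on $M$: a delay $K\ge0$, a function $f:\mathbb R^{2K+1}\to\mathbb R$, and a strictly positive even trigonometric polynomial $p(\omega)$. With $\mathbf P$ the $M\times M$ Toeplitz matrix of $p$, the update is

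$$\begin{aligned}\mathbf w_{i+1}&=\mathbf w_i+M^{-1}F(i)\,\mathbf P\mathbf u_i^T,\qquad i\ge0,\\ F(i)&=f[e(i-K),\dots,e(i+K)],\qquad e(i)=d(i)-\mathbf u_i\mathbf w_{i-K},\end{aligned}\tag{3}$$

where $\mathbf w_i=\mathbf w_0$ for $i<0$. Step $i$ is executed at time $i+K$, so the filter is causal. The recursion of [1] is the case $K=0$, $p=\mu M$.

Put $\tilde{\mathbf w}_i=\mathbf w^o-\mathbf w_i$ and $e_a(i)=\mathbf u_i\tilde{\mathbf w}_{i-K}$, and let $\mathcal F$ be the map from the sequence $e$ to the sequence $F$. We assume the following about the data.

**(AX)** The input is strictly stationary with zero mean, unit variance, and finite moments. For each $n\ge2$, $\operatorname{cum}(x(0),x(k_2),\dots,x(k_n))$ is absolutely summable over $k_2,\dots,k_n$.

**(AN)** The noise is i.i.d., symmetric, and independent of the input, with variance $\sigma_v^2>0$. It obeys a Poincaré inequality: $\operatorname{Var}h(v)\le C\,E[h'(v)^2]$ for smooth $h$.

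Assumption (AX) covers stable linear filters driven by i.i.d. variables with finite moments. Assumption (AN) covers Gaussian, Laplacian, and uniform noise, and implies exponential tails.

Let $s(\omega)$ be the input spectrum. Put $q=ps$, let $c(k)$ be its Fourier coefficients, and define

$$q_K(\omega)=\sum_{|k|\le K}c(k)e^{-\mathrm jk\omega},\qquad(\mathcal L\zeta)(i)=\sum_{k>K}c(k)\zeta(i-k).$$

Then

$$2\langle\zeta,\mathcal L\zeta\rangle=\langle\zeta,(q-q_K)\zeta\rangle.\tag{4}$$

The last assumption expresses strict passivity.

**(AF)** The function $f$ is odd and Lipschitz, and $q_K\ge0$. For some $\delta>0$, any two error sequences that differ in finitely many places satisfy

$$2\langle\Delta e,\Delta F\rangle-\langle\Delta F,q_K\Delta F\rangle\ge\delta\|\Delta e\|^2.\tag{5}$$

For the recursion of [1], (5) says that the slopes of $f$ lie in a compact subset of $(0,2/(\mu M))$. Truncating $\Delta e$ to a long interval and averaging shows that (5) also holds for jointly stationary square-integrable processes. Let $\ell$ be a Lipschitz constant of $\mathcal F$.

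Throughout, $\tilde{\mathbf w}_0$ is deterministic with norm bounded in $M$. The horizon $N$ satisfies $N/M\to\infty$ and is bounded by a fixed power of $M$.

### 2.1. Tapering the regressors

Put $Q_{ij}=\mathbf u_i\mathbf P\mathbf u_j^T/M$. For fixed $i-j$, its mean tends to $c(i-j)$. By the product formula for cumulants [18, Theorem 2.3.2], its $n$th cumulant is $O(M^{1-n})$. Hence $Q_{ij}\to c(i-j)$ in every $L^n$, and any fixed deviation has *negligible* probability, meaning $O(M^{-n})$ for every $n$.

Fix $\theta>0$ with $\theta\ell^2\le\delta/2$. Call $i$ *bad* if $|Q_{ij}-c(i-j)|>\theta/(4K+2)$ for some $|j-i|\le K$. For the analysis only, set

$$\chi_i=\min\{1,\operatorname{dist}(i,\text{bad times})/L\},\qquad\bar{\mathbf u}_i=\chi_i\mathbf u_i,\qquad\bar Q_{ij}=\chi_i\chi_jQ_{ij}.$$

Then $\|\bar{\mathbf u}_i\|^2\le CM$ and $|\bar Q_{ij}|\le C$, while $\chi_i\ne1$ has negligible probability. If $L$ is a large constant, $M$ is large, and $1-1/M\le\rho\le1$, then

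$$\sum_{|i-j|\le K}\rho^{|i-j|}\bar Q_{ij}\xi(i)\xi(j)\le\langle\xi,\Lambda\xi\rangle,\qquad\Lambda\triangleq q_K+\theta.\tag{6}$$

Indeed, replacing $\rho^{|i-j|}Q_{ij}$ by $c(i-j)$ costs at most $(\theta/2+o(1))\|\xi\|^2$ and leaves $\langle\chi\xi,q_K\chi\xi\rangle$. With $\chi'=\sqrt{1-\chi^2}$, we have $\chi_i\chi_j+\chi_i'\chi_j'=1+O(1/L)$ for $|i-j|\le K$. Adding the nonnegative term $\langle\chi'\xi,q_K\chi'\xi\rangle$ therefore gives $\langle\xi,q_K\xi\rangle+O(1/L)\|\xi\|^2$. The argument remains valid if further times are declared bad.

### 2.2. An energy inequality

For $0\le\gamma\le1$ and $\rho=1-\gamma/M$, consider the leaky error recursion

$$\mathbf z_{i+1}=\rho\big(\mathbf z_i-M^{-1}F(i)\mathbf P\bar{\mathbf u}_i^T\big),\qquad e(i)=\rho^K\bar{\mathbf u}_i\mathbf z_{i-K}+v(i),\qquad F=\mathcal F(e).\tag{7}$$

Iterating $K$ times gives

$$\bar{\mathbf u}_i\mathbf z_i=e(i)-v(i)-\sum_{l=1}^K\rho^l\bar Q_{i,i-l}F(i-l).\tag{8}$$

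Compare two solutions on $m-K\le i\le n$ with the same regressors and possibly different noises. The first, $(\mathbf z,e,F)$, has no leak, and the second has leak $\gamma$. Then

$$\Delta\mathbf z_{i+1}=\rho\big(\Delta\mathbf z_i-M^{-1}\Delta F(i)\mathbf P\bar{\mathbf u}_i^T\big)+(1-\rho)\mathbf z_{i+1}.$$

With $\|\mathbf z\|_*^2=\mathbf z^T\mathbf P^{-1}\mathbf z$, convexity yields

$$M\|\Delta\mathbf z_{i+1}\|_*^2\le M\|\Delta\mathbf z_i\|_*^2-2\Delta F(i)\bar{\mathbf u}_i\Delta\mathbf z_i+\bar Q_{ii}\Delta F(i)^2+\gamma\|\mathbf z_{i+1}\|_*^2.$$

By (8), $\bar{\mathbf u}_i\Delta\mathbf z_i=\Delta e(i)-\nu(i)-\sum_{l=1}^K\rho^l\bar Q_{i,i-l}\Delta F(i-l)$, where

$$\nu(i)=\Delta v(i)+\sum_{l=1}^K(1-\rho^l)\bar Q_{i,i-l}F(i-l).$$

Sum over $m\le i\le n$, and apply (5) and (6) with $\Delta e$ truncated to this interval. The truncation changes the quadratic terms by at most $C\sum_{i\in\partial}\Delta e(i)^2$, where $\partial$ consists of the indices within $3K$ of $m$ or $n$. Young's inequality for the term containing $\nu$ then gives

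$$\begin{aligned}M\|\Delta\mathbf z_{n+1}\|_*^2+\frac\delta4\sum_{i=m}^n\Delta e(i)^2\le{}&M\|\Delta\mathbf z_m\|_*^2+C\sum_{i\in\partial}\Delta e(i)^2\\&+\sum_{i=m}^n\big(C\nu(i)^2+\gamma\|\mathbf z_{i+1}\|_*^2\big).\end{aligned}\tag{9}$$

## 3. CONDITIONAL MEAN-SQUARE STABILITY

Declare all times outside $[-N,2N]$ bad. The *base filter* is (7) with these regressors, no leak, and $\mathbf z_i=0$ for $i\le-N$.

Change finitely many of its noise samples. Applying (9) on a sufficiently large interval gives $\|\Delta e\|^2\le C\|\Delta v\|^2$. This controls the boundary term for an arbitrary endpoint, so a second application gives $M\|\Delta\mathbf z_i\|^2\le C\|\Delta v\|^2$ for all $i$. Moreover, $\mathbf z_i$ is odd in the noise, so $E[\mathbf z_i\mid x]=0$.

The Poincaré inequality holds with the same constant for product measures. Applying it to $\mathbf a\mathbf z_i$ and to $(\mathbf a\mathbf z_i)^2$, for any vector $\mathbf a$ determined by the input, gives

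$$E[(\mathbf a\mathbf z_i)^4\mid x]\le C(\|\mathbf a\|^2/M)^2.\tag{10}$$

In particular, $E[\|\mathbf z_i\|^2\mid x]\le C$, and $e(i)$ and $F(i)$ have bounded fourth moments.

Now run the error recursion from $\tilde{\mathbf w}_0$ at time zero with the same tapered regressors, and compare it with the base filter by (9) with $m=K$. The terms at the left endpoint involve a fixed number of Lipschitz updates, so their conditional mean is $O(M)$. Take $n$ large, and then arbitrary, as before. This gives

$$\sum_{i\ge0}E[\Delta e(i)^2\mid x]\le CM,\qquad E[\|\Delta\mathbf z_i\|^2\mid x]\le C.\tag{11}$$

With probability tending to one, the taper equals one on $[-N/2,3N/2]$. We have therefore proved the following.

**Theorem 1 (stability).** *Assume (AX), (AN), and (AF), with $N$ and $\tilde{\mathbf w}_0$ as in Section 2. On a set of inputs whose probability tends to one, the filter (3) satisfies $E[\|\tilde{\mathbf w}_i\|^2\mid x]\le C$ for all $0\le i\le N$.*

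## 4. STEADY-STATE BEHAVIOR

By (11), it suffices to study the base filter. View its errors and noise from a time chosen uniformly in $\{0,\dots,N-1\}$. By (10), the resulting laws are tight and second moments pass to the limit. Every limit $(e_a,v)$ is stationary. We fix one such limit and study

$$g\triangleq e_a+\mathcal LF.\tag{12}$$

### 4.1. Energy conservation at each frequency

For the base filter, $\mathbf u_j\mathbf z_{i+1}=\mathbf u_j\mathbf z_i-\chi_iQ_{ji}F(i)$ and $\mathbf u_j\mathbf z_{j-K}=e_a(j)+o(1)$. Hence, for fixed $j-i$,

$$\mathbf u_j\mathbf z_i=g(j)-\sum_{m<i}c(j-m)F(m)+o(1)\quad\text{in }L^2,\tag{13}$$

uniformly over the horizon. Apply (10) to $\big(\sum_j\alpha_j\mathbf u_{i+j}\big)\mathbf z_{i-D}$, with $\alpha$ finitely supported, and let $M\to\infty$ and then $D\to\infty$. We obtain $E(\sum_j\alpha_jg(j))^2\le C\int|\hat\alpha|^2s$. Thus $g$ has a bounded spectral density $G$.

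Let $\mathbf Z$ be the cyclic shift for which $\mathbf u_i\mathbf Z^l$ and $\mathbf u_{i+l}$ differ in at most $|l|$ entries. For $Y_i=\mathbf z_i^T\mathbf P^{-1}\mathbf Z^l\mathbf z_i$, we have

$$M(Y_{i+1}-Y_i)=-F(i)\big(\bar{\mathbf u}_i\mathbf Z^l\mathbf z_i+\mathbf z_i^T\mathbf P^{-1}\mathbf Z^l\mathbf P\bar{\mathbf u}_i^T\big)+F(i)^2\,\bar{\mathbf u}_i\mathbf Z^l\mathbf P\bar{\mathbf u}_i^T/M.$$

The commutator of $\mathbf Z^l$ and $\mathbf P$ has a bounded number of nonzero entries. By (10), the term in parentheses is therefore $(\mathbf u_{i+l}+\mathbf u_{i-l})\mathbf z_i+o(1)$ in $L^2$. The coefficient of $F(i)^2$ tends to $c(l)$, and the expected time average of the left side is $O(M/N)$. Substituting (13) gives

$$E\big[F(0)(g(l)+g(-l))\big]=\sum_{m\in\mathbb Z}c(l-m)E[F(0)F(m)].$$

In terms of the spectral and cross-spectral measures, this reads

$$2\operatorname{Re}\Sigma_{Fg}=q\,\Sigma_F.\tag{14}$$

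The next three subsections show that $g$ is Gaussian and independent of $v$.

### 4.2. A stationary leaky filter

Fix $0<\gamma\le1$ and use the stationary taper of Section 2.1. Identify a square-integrable function of $(x,v)$ with the stationary process formed by its time shifts. On this space,

$$(\mathcal T\zeta)(i)=\sum_{l>K}\rho^l\bar Q_{i,i-l}\zeta(i-l)$$

is a bounded operator for each $M$. Let $\mathbf z$ be the stationary state obtained by putting $\zeta$ in place of $F$ in the first equation of (7). Equating energies at successive times and using (6) gives

$$0\le2\gamma E\|\mathbf z_0\|_*^2\le2\langle\zeta,\mathcal T\zeta\rangle+\langle\zeta,\Lambda\zeta\rangle.\tag{15}$$

Hence $\mathcal T+\Lambda$ is invertible, and $\mathcal T(\mathcal T+\Lambda)^{-1}$ is nonexpansive in the norm $\langle\zeta,\Lambda^{-1}\zeta\rangle^{1/2}$. By (5), the map $a\mapsto a-\Lambda\mathcal F(a+v)$ reduces squared distances in that norm by at least $(\delta/2)\|\Delta a\|^2$. Therefore

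$$a\longmapsto\big(I-\Lambda(\mathcal T+\Lambda)^{-1}\big)\big(a-\Lambda\mathcal F(a+v)\big)\tag{16}$$

is a strict contraction, uniformly in $M$ and $\gamma$.

Its fixed point satisfies $a^\gamma=-\mathcal TF^\gamma$, where $F^\gamma=\mathcal F(a^\gamma+v)$, and $\|a^\gamma\|\le C$. It gives a stationary solution of (7), whose state has mean energy at most $C/\gamma$ by (15). Comparing it with the base filter by (9), we find

$$\limsup_{M\to\infty}\frac1N\sum_{i=0}^{N-1}E\big(e_a(i)-a^\gamma(i)\big)^2\le C\gamma.\tag{17}$$

### 4.3. Cumulants of polynomials in the data

Define the centered, untapered operator

$$(\mathcal A\zeta)(i)=\sum_{l>K}\rho^l\big(Q_{i,i-l}-EQ_{i,i-l}\big)\zeta(i-l).$$

A *monomial* is obtained from $v$ by finitely many fixed time shifts, products of three monomials, and applications of $\mathcal A$. A shift of $\mathcal A\zeta$, with $\zeta$ a monomial, is a *primitive*. Each monomial is odd in $v$ and is a product of an odd number of primitives and noise samples.

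**Lemma 1.** *(a) Each moment of a monomial is bounded uniformly in $M$ and in its shifts. If $\zeta$ contains $n$ applications of $\mathcal A$ and $n'$ noise factors, then $\limsup_M\|\zeta\|\le C_{n'}C_\gamma^n\,n!$.*

*(b) A joint cumulant of primitives and noise samples tends to zero if it contains at least three primitives, or at least one primitive and one noise sample.*

*Proof.* Represent each monomial by a rooted tree, with an edge for each application of $\mathcal A$ and with the noise factors at the vertices. An edge $\alpha$ carries a lag $l_\alpha>K$, a tap $0\le k_\alpha<M$, and the index $m_\alpha$ of a nonzero diagonal of $\mathbf P$. The last index has finitely many values, and we fix it. The edge has weight at most $C\rho^{l_\alpha}/M$ and contributes the centered product $x(\xi_\alpha)x(\xi'_\alpha)$, where

$$\xi_\alpha=t_\alpha-k_\alpha,\qquad\xi'_\alpha=\xi_\alpha-l_\alpha-m_\alpha.$$

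Here $t_\alpha$ is a fixed shift minus the sum of the lags above $\alpha$. The times of the noise factors have the same form. The map $(l,k)\mapsto(\xi,\xi')$ is an affine bijection.

A joint moment with $n$ edges in total is a sum of products of cumulants, indexed by a partition of the input factors and a partition of the noise factors. Input blocks are not singletons. By centering, no input block consists of just the two factors of one edge. Noise blocks have even size and force their times to agree. For a joint cumulant, only partitions that link all the trees occur [18].

Fix the partitions and the time differences within each input block. The input cumulants are summable over these differences, by (AX). The remaining $(l,k)$ lie in an affine space of dimension $d\le n$, and $d=n$ requires the input partition to be a pairing. Some $d$ of the coordinates determine the others, and each has total weight at most $M/\gamma$. The sum of the edge weights is thus at most

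$$(C/\gamma)^nM^{d-n}.\tag{18}$$

This proves the uniform bounds. For $E\zeta^2$, where $\zeta$ has $n$ edges, at most $(4n-1)!!\le16^n(n!)^2$ pairings survive in the limit. This proves (a).

For (b), dominated convergence allows us to keep the time differences fixed. By (18), we may assume that $d=n$. Each pair then has one free position, and the noise constraints hold identically in these positions. No lag is constant, since no edge is paired with itself. Terms with some lag at most $D$ therefore contribute $O(D/M)$. It suffices to show that, for a large constant $D$, no linking partition is possible when all lags exceed $D$.

In that case every noise factor inside a primitive occurs before time $-D+O(1)$. It cannot share a block with a noise sample at a fixed time. This settles the mixed cumulants.

For primitives alone, merge the roots into one vertex $o$, and merge vertices whose noise factors share a block. Before merging, the degree of a nonroot vertex has the parity of its number of noise factors. After merging, all degrees are therefore even, including that of $o$ by the degree-sum formula. So every edge lies on a simple cycle.

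The signed sum of the lags around a cycle is fixed by the noise constraints. The free position of each pair must cancel in this sum. Consequently, two edges joined by a pair belong to exactly the same simple cycles.

Remove $o$, and assign each root edge to the component that it enters. A simple cycle meets only one component, so no pair links different components. A partition that links three or more primitives must therefore send three root edges into one component. Take the median $w$ of their endpoints in a spanning tree of that component. This gives three internally disjoint paths $\pi_1,\pi_2,\pi_3$ from $o$ to $w\ne o$.

The edges of $\pi_1$ are exactly those common to the cycles $\pi_1\cup\pi_2$ and $\pi_1\cup\pi_3$. Their input factors are thus paired among themselves, and their positions cancel in the signed sum of the lags along $\pi_1$. That sum is therefore $O(1)$. But up to $O(1)$ it equals minus the time of $w$, so it exceeds $D-O(1)$. This is a contradiction for large $D$. ∎

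### 4.4. Gaussianity of $g$

Pass to a further subsequence on which the covariances of the countably many primitives converge. By Lemma 1, any finite family of primitives and noise samples converges, in law and in all moments, to a centered Gaussian vector and independent noise samples.

Use the seminorm $\limsup_M\|\cdot\|$ on families of variables indexed by $M$. Let $\mathsf P$ be the closed span of the monomials, and let $\mathsf G$ be the closed span of the primitives. Both are preserved by filters with summable coefficients. The members of $\mathsf G$ are, in the limit, jointly Gaussian and independent of the noise.

*The map $\mathcal F$ preserves $\mathsf P$.* If $\zeta$ is a finite combination of monomials, then $\mathcal F(\zeta)(0)$ is an odd continuous function, of polynomial growth, of finitely many primitives and noise samples. Their limit law is symmetric and has exponential moments. Odd polynomials therefore approximate this function in $L^2$ of the limit law, and the approximation errors converge as $M\to\infty$. Lipschitz continuity extends the claim to all of $\mathsf P$.

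*The resolvent satisfies*

$$\big[(\mathcal T+\Lambda)^{-1}-(\mathcal L+\Lambda)^{-1}\big]\mathsf P\subset\mathsf G.\tag{19}$$

To see this, put $\mathcal B=\mathcal T+\Lambda-\theta/2$ and $\mathcal B_0=\mathcal L+\Lambda-\theta/2$. By (15) and (4), $e^{-t\mathcal B}$ and $e^{-t\mathcal B_0}$ are contractions for $t\ge0$.

Let $\zeta$ be a monomial. The taper can be removed from $\mathcal B^k\zeta$ with error $o(1)$. Indeed, each coefficient changes only with negligible probability, $\|\mathcal T\|=O(M/\gamma)$, and the untapered iterates have bounded moments by Lemma 1(a). Without the taper, $\mathcal T$ is $\mathcal A$ plus a deterministic filter whose coefficients converge to those of $\mathcal L$ under a summable bound. Expanding the $k$th power and using Lemma 1(a) gives

$$\mathcal B^k\zeta-\mathcal B_0^k\zeta\in\mathsf G,\qquad\limsup_M\|\mathcal B^k\zeta\|\le C_\zeta R^kk!.$$

The constant $R$ does not depend on $\zeta$, because $(n+k)!\le2^{n+k}n!\,k!$.

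The Taylor remainder of order $k$ for $e^{-t\mathcal B}\zeta$ has norm at most $t^k\|\mathcal B^k\zeta\|/k!$. Hence $(e^{-t\mathcal B}-e^{-t\mathcal B_0})\zeta\in\mathsf G$ for $t<1/R$. Contractivity extends this to all $\zeta\in\mathsf P$, and the semigroup property then extends it to all $t$.

Now integrate against $e^{-\theta t/2}dt$. For a monomial, the integrand is Lipschitz in $t$ uniformly in $M$, so Riemann sums converge in our seminorm. This proves (19) for monomials, and the uniform boundedness of the resolvents proves it on $\mathsf P$.

The contraction (16) therefore preserves $\mathsf P$, so $a^\gamma$ and $b=a^\gamma-\Lambda F^\gamma$ belong to $\mathsf P$. Since $F^\gamma=-(\mathcal T+\Lambda)^{-1}b$,

$$a^\gamma+\mathcal LF^\gamma=(\mathcal L+\Lambda)\big[(\mathcal L+\Lambda)^{-1}-(\mathcal T+\Lambda)^{-1}\big]b\in\mathsf G.$$

Letting $\gamma\to0$ in (17) shows that $g$ is a centered Gaussian process independent of $v$.

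### 4.5. Uniqueness

Call a stationary square-integrable pair $(e_a,v)$, with $v$ as in (AN), a *steady state* if it has two properties:

- The process $g$ of (12) is centered Gaussian, has a bounded spectral density, and is independent of $v$.
- Relation (14) holds.

We have shown that every limit of the base filter is a steady state.

Put $y=g+v$, so that $e+\mathcal L\mathcal F(e)=y$. For $0\le t\le1$, let $\mathcal N_t(e)=e+t\mathcal L\mathcal F(e)$. By (4) and (5), $2\langle\Delta\mathcal N_t,\Delta F\rangle\ge\delta\|\Delta e\|^2$, and so

$$\|\Delta e\|\le(2\ell/\delta)\|\Delta\mathcal N_t\|.\tag{20}$$

The maps $\mathcal N_t$ preserve the space of square-integrable causal functions of $y$, and $\mathcal N_0$ is onto. By (20) and the contraction principle, surjectivity extends to $t=1$ in steps of fixed length. By (20) again, the resulting solution is $e$. Thus $e$ is a causal, time-invariant function of $y$. In particular, every steady state is ergodic.

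**Lemma 2.** *Let $g_k=\sqrt{G_k}\,n$ for $k=1,2$, where $n$ is unit white Gaussian noise independent of $v$. Let $F_k$ be a square-integrable time-invariant function of $(g_k,v)$. If both pairs $(g_k,F_k)$ satisfy (14), then $2\langle\Delta g,\Delta F\rangle\le\langle\Delta F,q\Delta F\rangle$.*

*Proof.* Put $a_k=\sqrt{G_k}$. Let $b_k$ be the real part of the cross-spectral density of $F_k$ and $n$, and let $\Phi_k$ be the density of the absolutely continuous part of $\Sigma_{F_k}$. By (14), $2a_kb_k=q\Phi_k$. The part of $n$ at frequencies where $a_k=0$ is independent of $F_k$, so $b_k=0$ there. Thus $b_k\ge0$ almost everywhere.

The spectral density of $\Delta F$ is at least $(\sqrt{\Phi_1}-\sqrt{\Phi_2})^2$, and

$$q\big(\sqrt{\Phi_1}-\sqrt{\Phi_2}\big)^2=2(a_1-a_2)(b_1-b_2)+2\big(\sqrt{a_1b_2}-\sqrt{a_2b_1}\big)^2.$$

Integration gives the claim. ∎

Couple two steady states as in Lemma 2. Since $\Delta e=\Delta g-\mathcal L\Delta F$, (4) and (5) give

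$$\delta\|\Delta e\|^2\le2\langle\Delta g,\Delta F\rangle-\langle\Delta F,q\Delta F\rangle\le0.$$

The steady state is therefore unique in law.

Finally, an average over $N$ samples is an average of averages over windows of fixed length $n$, up to $O(n/N)$ in $L^1$. Let $M\to\infty$ and then $n\to\infty$. The ergodic theorem and (10) show that the time averages of the base filter converge in $L^1$. By (11), those of (3) converge in probability to the same limits.

**Theorem 2 (steady-state behavior).** *In the setting of Theorem 1, there is exactly one steady state, up to equality in law. Let $\psi$ be a continuous function, of at most quadratic growth, of finitely many samples of $(e_a,v)$. As $M\to\infty$, its time average over $0\le i<N$ along the filter (3) converges in probability to its steady-state mean.*

There are two natural measures of error:

$$S=E[e_a^2(0)],\qquad S_\infty=E[g^2(0)]=\int G.$$

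The first is the MSE of [1]. For the second, note that

$$\mathbf u_i\tilde{\mathbf w}_{i-D}=e_a(i)+\sum_{k=K+1}^DQ_{i,i-k}F(i-k),\qquad i\ge D\ge K.$$

So $S_\infty$ is the MSE of weights that are $D$ samples old, with $D\to\infty$ after $M\to\infty$. It measures the error without the short-range effect of the latest updates. The two measures agree when $\mathcal L=0$, for example for white input and a scalar step size.

### 4.6. Examples

#### 4.6.1. White input

Let $K=0$, $p=\mu M$, and $s=1$, so that $e_a=g$. For a constant density $G=S$, (14) is exactly (1). The left side of (1) is smaller than the right side at $S=0$, and is larger for large $S$ by (5). A root thus exists, and Theorem 2 identifies it as the steady state. This proves (1), and the Gaussianity of $e_a$, for these filters.

#### 4.6.2. LMS with autoregressive input

Let $K=0$, $p=1$, $f[e]=e$, and $E[x(0)x(k)]=\kappa^{|k|}$ with $0<\kappa<1$. Then (12) gives $e(i)=y(i)-\kappa y(i-1)$, and (14) gives $G=\sigma_v^2s$. Hence

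$$e_a(i)=g(i)-\kappa g(i-1)-\kappa v(i-1),\qquad S=S_\infty=\sigma_v^2.\tag{21}$$

The limiting a priori error is non-Gaussian whenever the noise is.

## 5. THE OPTIMUM NONLINEARITY

We now add the following assumption.

**(AD)** The spectrum $s$ is strictly positive. The noise has density $e^{-V}$, where $V$ is even, twice continuously differentiable, and $0\le V''\le\beta$.

Gaussian and logistic noise qualify. So does any symmetric log-concave noise plus an independent Gaussian component.

The design problem needs a normalization, since the error can be reduced by slowing the adaptation. For memoryless filters one holds $\mu E[f'[e]]$ fixed (cf. [10]). Its counterpart here is the *adaptation gain*

$$\lambda(\omega)=q(\omega)\operatorname{Re}H(\omega),\qquad H(\omega)=\sum_kE\big[F(0)V'(v(-k))\big]e^{-\mathrm jk\omega},\tag{22}$$

evaluated in the steady state. We show below that $H$ is the mean linear response of $F$ to the error $g$. For $K=0$, white input, and a scalar step size, integration by parts gives $\lambda=\mu\operatorname{Tr}(\mathbf R)E[f'[e]]$.

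### 5.1. The score of the error process

Let $g$ be centered Gaussian with bounded spectral density $G$, independent of $v$, and put $y=g+v$. The *score process* is

$$\varphi_G(i)=E\big[V'(v(i))\mid y(j),\ j\in\mathbb Z\big].$$

The sequence $V'(v(i))$ is white with variance $E[V'']\le\beta$. By Jensen's inequality, $\varphi_G$ has a spectral density $J_G\le\beta$. We need four facts about it.

(i) *Regression.* For a smooth compactly supported function $h$ of finitely many samples of $y$, integration by parts in $g$ and then in $v$ gives

$$E[g(i)h]=\sum_jE[g(i)g(j)]\,E[\partial_jh]=\sum_jE[g(i)g(j)]\,E[V'(v(j))h].$$

Thus $E[g\mid y]=G\varphi_G$, which is Tweedie's formula for processes. If $F$ is a square-integrable time-invariant function of $y$, its cross-spectral densities with $\varphi_G$ and with $g$ are therefore $H$ and $GH$. For $F=y$ we have $H=1$, so the Cauchy–Schwarz inequality gives

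$$J_G\ge1/(G+\sigma_v^2).\tag{23}$$

(ii) *Monotonicity.* If $G\le G'$, realize $y'$ as $y$ plus an independent Gaussian process. Then $\varphi_{G'}=E[\varphi_G\mid y']$, so $J_{G'}\le J_G$.

(iii) *Finite windows.* Let $U_n$ be minus the logarithm of the joint density of $n$ consecutive samples of $y$. Define

$$\mathcal S_n(e)(i)=\frac1n\sum_{B\ni i}\partial_iU_n(e_B),$$

where $B$ runs over intervals of length $n$. Since $\partial_iU_n(y_B)=E[V'(v(i))\mid y_B]$, martingale convergence gives $\mathcal S_n(y)\to\varphi_G$ in $L^2$.

The function $U_n$ is convex because convolution preserves log-concavity [19]. With $\Gamma$ the covariance matrix of $g_B$,

$$\nabla^2U_n=\Gamma^{-1}-\Gamma^{-1}\operatorname{Cov}(g_B\mid y_B)\Gamma^{-1}\preceq(\Gamma+\beta^{-1}I)^{-1}.$$

Here we used the Cramér–Rao bound $\operatorname{Cov}(g_B\mid y_B)\succeq(\Gamma^{-1}+\beta I)^{-1}$. If $G=0$, the final bound is immediate.

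The inverse of a principal block of a positive operator is at most the same block of its inverse. Averaging over $B$, we see that the Jacobian of $\mathcal S_n$ is symmetric and satisfies

$$0\preceq\nabla\mathcal S_n\preceq\operatorname{Fej}_n\big[(G+\beta^{-1})^{-1}\big]\preceq\beta,\tag{24}$$

where $\operatorname{Fej}_n$ denotes the $n$th Fejér mean.

(iv) *Continuity.* In the setting of (ii), $\varphi_{G'}$ is the best approximation of $\varphi_G$ by a function of $y'$. Hence

$$\int(J_G-J_{G'})=\|\varphi_G-\varphi_{G'}\|^2\le\limsup_n\|\varphi_G-\mathcal S_n(y')\|^2\le\beta^2\int(G'-G).$$

Comparing two arbitrary bounded densities with their minimum gives

$$\int|J_G-J_{G'}|\le\beta^2\int|G-G'|.\tag{25}$$

### 5.2. A lower bound

In a steady state, $F$ is a function of $y$. By (14) and (i), it has a spectral density $\Phi$ with $q\Phi=2G\operatorname{Re}H$. Also $|H|^2\le\Phi J_G$ by the Cauchy–Schwarz inequality. Therefore

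$$\lambda^2+q^2(\operatorname{Im}H)^2\le2\lambda GJ_G,\qquad\text{and so}\qquad0\le\lambda\le2GJ_G.\tag{26}$$

Prescribe an even measurable gain $\lambda^\circ$ with $0<\inf\lambda^\circ\le\sup\lambda^\circ<2$, and iterate

$$G_0=0,\qquad G_{k+1}=\frac{\lambda^\circ}{2J_{G_k}}.\tag{27}$$

The iterates increase by (ii), and are bounded by $\lambda^\circ\sigma_v^2/(2-\lambda^\circ)$ by (23). By (25), their limit $G^\circ$ satisfies

$$2G^\circ(\omega)J_{G^\circ}(\omega)=\lambda^\circ(\omega).\tag{28}$$

Suppose a filter has $\lambda\ge\lambda^\circ$. If $G\ge G_k$, then (26) and (ii) give $G\ge G_{k+1}$. By induction, $G\ge G^\circ$.

The bound survives limits. Suppose a sequence of filters has gains $\lambda^{(n)}\to\lambda^\circ$ in $L^1$, and that $\tilde G^{(n)}=\min(G^{(n)},G_k)\to G_k$ in $L^1$. By (26), (ii), (23), and (25),

$$G^{(n)}\ge\frac{\min(\lambda^{(n)},\lambda^\circ)}{2J_{\tilde G^{(n)}}}\longrightarrow G_{k+1}\quad\text{in }L^1.$$

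Induction on $k$ yields $\liminf_n\int G^{(n)}\ge\int G^\circ$.

The bound is strict when $K=0$ and $q$ is not constant. Let $k_0$ be the least positive lag with $c(k_0)\ne0$. Fix $g$ and all noise samples except $v(-k_0)$. By causality and the choice of $k_0$,

$$F(0)=f\big[\alpha-c(k_0)f[\alpha'+v(-k_0)]\big]$$

with $\alpha$ and $\alpha'$ fixed. This is strictly monotone in $v(-k_0)$, in a direction determined by the sign of $c(k_0)$. Its correlation with $V'(v(-k_0))$ is therefore nonzero. Its correlation with $V'(v(k_0))$ is zero, by causality. So $\operatorname{Im}H\ne0$ on a set of positive measure. If $\lambda\ge\lambda^\circ$, then (26) gives $G>\lambda^\circ/(2J_G)\ge G^\circ$ on that set.

### 5.3. Approaching the bound

First let $G$ be continuous and strictly positive, and write $J=J_G$. For a small fixed $\varepsilon>0$, put $F^*=2(\varphi_G+\varepsilon y)$. Its response and spectral density are

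$$H^*=2(J+\varepsilon),\qquad\Phi^*=4\big(J+2\varepsilon+\varepsilon^2(G+\sigma_v^2)\big).$$

The function $q^*=2GH^*/\Phi^*$ is bounded away from zero and is at most $G$. Moreover, $q^*H^*\to2GJ$ uniformly as $\varepsilon\to0$.

Define the $n$th filter by

$$\mathcal F_n(e)=2\big(\mathcal S_n(e)+\varepsilon e\big),\qquad p_n=\operatorname{Fej}_n[q^*/s].\tag{29}$$

Choose its delay $K_n\ge n$ so large that the coefficients of $\mathcal L_n$ tend to zero in $\ell^1$. The functions $q^{(n)}=p_ns$ converge to $q^*$ in $L^2$ and are uniformly bounded away from zero. They are at most $G+o(1)$, uniformly in $\omega$, because $G/s$ is continuous. The same bounds hold for their truncations at $K_n$.

*These filters satisfy (AF).* They are odd and Lipschitz. By (24), $\Delta F=2X\Delta e$, where $X$ is symmetric and, for small $\varepsilon$ and large $n$,

$$\varepsilon\preceq X\preceq\big(G+\tfrac1{2\beta}\big)^{-1}.$$

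It follows that

$$2\langle\Delta e,\Delta F\rangle\ge\big\langle\Delta F,\big(G+\tfrac1{2\beta}\big)\Delta F\big\rangle\ge\big\langle\Delta F,q^{(n)}_{K_n}\Delta F\big\rangle+\frac{\varepsilon^2}\beta\|\Delta e\|^2.\tag{30}$$

*Their steady states converge.* Let $(g_n,e_n,F_n)$ be the steady state of the $n$th filter. The process $\tilde F_n=(q^*/q^{(n)})F^*$, paired with $g$, also satisfies (14) with $q^{(n)}$. Couple the two pairs as in Lemma 2, and put

$$\Delta e=e_n-y,\qquad\Delta F=F_n-\mathcal F_n(y),\qquad r_n=\mathcal F_n(y)-\tilde F_n.$$

Both $\mathcal F_n(y)$ and $\tilde F_n$ tend to $F^*$, so $\|r_n\|\to0$. Lemma 2 reads

$$2\langle\Delta e+\mathcal L_nF_n,\ \Delta F+r_n\rangle\le\big\langle\Delta F+r_n,\ q^{(n)}(\Delta F+r_n)\big\rangle.$$

The maps $\mathcal F_n$ are uniformly Lipschitz and $\|\mathcal L_n\|\to0$. Together with (30), this gives

$$\frac{\varepsilon^2}\beta\|\Delta e\|^2\le o(1)\big(1+\|\Delta e\|^2\big).$$

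Hence $e_n\to y$, $g_n\to g$, and $F_n\to F^*$ in $L^2$. Both $S$ and $S_\infty$ therefore tend to $\int G$. By Bessel's inequality in (22), the responses tend to $H^*$ in $L^2$, so the gains tend to $q^*H^*$ in $L^1$.

Now let $\varepsilon\to0$. Then let $G$ run through the Fejér means of $G^\circ$, which are continuous and strictly positive. By (25) and (28), $2GJ_G\to\lambda^\circ$ in $L^1$. A diagonal choice completes the proof of our main result.

**Theorem 3 (optimum nonlinearity).** *Assume (AX), (AN), and (AD), and consider the long-filter steady states of all filters (3) that satisfy (AF). Let $\lambda^\circ$ be even and measurable, with $0<\inf\lambda^\circ\le\sup\lambda^\circ<2$. Let $G^\circ$ be the limit of (27), and put $S^\circ=\int G^\circ$.*

*(a) Every filter with gain at least $\lambda^\circ$ has $G\ge G^\circ$ at almost every frequency, and hence $S_\infty\ge S^\circ$. Every sequence of filters whose gains tend to $\lambda^\circ$ in $L^1$ has $\liminf S_\infty\ge S^\circ$.*

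*(b) There is a sequence of filters of the form (29) whose gains tend to $\lambda^\circ$ in $L^1$, and for which both $S$ and $S_\infty$ tend to $S^\circ$.*

*(c) If $K=0$, $ps$ is not constant, and the gain is at least $\lambda^\circ$, then $S_\infty>S^\circ$. This includes the recursions of [1] that satisfy (AF) whenever the input is colored.*

### 5.4. Examples

#### 5.4.1. Constant gain

If $\lambda^\circ$ is constant, so are the iterates (27). The process $y$ is then i.i.d., and its score is (2), with $p_e$ the density of the noise plus an independent $N(0,S^\circ)$ variable.

For white input, take $K=0$, this nonlinearity, and $\mu M=2S^\circ$. If $\inf V''>0$, the slope of (2) is bounded away from zero. It is at most $(S^\circ+\beta^{-1})^{-1}$, so (AF) holds. Since $H=\Phi=J_{G^\circ}$, (14) holds with $G=S^\circ$, and the bound is attained. The design of [1] is thus exactly optimum in this case, even against filters with memory.

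#### 5.4.2. Gaussian noise and colored input

For Gaussian noise, (2) selects LMS. Here $J_G=1/(G+\sigma_v^2)$, so

$$G^\circ=\sigma_v^2\,\frac{\lambda^\circ}{2-\lambda^\circ}.$$

Take for $\lambda^\circ$ the gain of the LMS filter of Section 4.6.2. With $b=1-\kappa^2$, it is $\lambda^\circ=s(\omega)(1-\kappa\cos\omega)=b(1+s)/2$, which lies in $[1-\kappa,1+\kappa]$. Then

$$\frac{\lambda^\circ}{2-\lambda^\circ}=\frac b{4-b}+\frac{4b^2}{4-b}\cdot\frac1{8-6b-2\kappa(4-b)\cos\omega}.$$

The last fraction has mean $1/(2b^{3/2})$, and so

$$S^\circ=\sigma_v^2\,\frac{\sqrt{1-\kappa^2}}{2-\sqrt{1-\kappa^2}}.$$

By (21), LMS has $S=S_\infty=\sigma_v^2$. In the limit, the filters (29) match its gain and improve both measures by about $7.3$ dB for $\kappa=0.95$. The improvement is unbounded as $\kappa\to1$.

**Remarks.** (1) The value $S^\circ$ depends only on the noise law and the prescribed gain. The input spectrum enters through the construction of the filters.

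(2) When $\mathcal L\ne0$, part (a) bounds $S_\infty$ rather than $S$. For $S$, note that $(\mathcal LF)(0)$ is a function of the strict past of $y$. So $S$ is at least the error of predicting $g(0)$ from that past. This error is at least its value at $G^\circ$, as one sees by revealing an independent component of $g$ with spectrum $G-G^\circ$.

## 6. CONCLUSION

For long delay lines with strictly passive odd nonlinearities, energy conservation holds at each frequency and determines the steady state. For smooth log-concave noise and a positive input spectrum, this leads to a sharp relation between adaptation gain and delayed-weight error. The optimum is approached by the score of the error process, which reduces to the nonlinearity of [1] when the gain is constant.

The limits concern time averages in probability, and no rate in $M$ is claimed. The gain (22) is a steady-state quantity; we have not analyzed transients or the cost of computing (29). Assumption (AF) excludes the sign and least-mean-fourth algorithms, and admits saturating nonlinearities only after a small linear term is added. Asymmetric noise is not covered.
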